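# The Memory Cost of Shuffled Graph Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered graph matching classifies a noisy, vertex-shuffled network by comparing it with one stored $n\times n$ average per class. We ask how many bits must be stored when only the class is wanted. For $k$ Erdős–Rényi classes and edge correlation $\gamma$, the answer with known vertex labels is $\gamma^{-2}\log_2k$ bits per class. We show that shuffling turns this constant into an infinite staircase. It remains $\gamma^{-2}$ when $\log k\gg\log^2n$. For each $r\ge3$, it equals $\gamma^{-2r}$ when $(\log n)^{r/(r-1)}\ll\log k\ll(\log n)^{(r-1)/(r-2)}$. It is infinite when $k$ grows polynomially in $n$. The lower bounds hold for all classifiers. They follow from a logarithmic Sobolev inequality for graph invariants that improves Gross's constant by the factor $r$.

## 1 Introduction

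Samples of networks often come without a known correspondence between their vertex sets. Graph matching estimates this correspondence by minimizing $\|A-PBP^T\|_F$ over permutation matrices $P$. For dense correlated Erdős–Rényi graphs, sharp thresholds are known both for recovering the correspondence [4] and for detecting the correlation [5], and subgraph counts give efficient tests [6]. All of these results allow the statistician to keep both graphs in full.

We use the error model of [1, 3].

**Definition 1.** For a graph $B$, write $A\sim\mathrm{BF}(B,p)$ if $A$ is obtained by reversing the adjacency of each vertex pair of $B$ independently with probability $p$. Throughout, $p\in(0,1/2)$ is fixed and $\gamma=1-2p$.

### 1.1 Shuffled Graph Classification with Limited Memory

Vogelstein and Priebe [2] posed the problem of classifying a graph whose vertices have been shuffled. Li, Arroyo, Pantazis and Lyzinski [1] approach it by matching the shuffled graph to a summary of a vertex-aligned training collection. They compare three summaries: the whole collection, the class averages, and the global average. Their comparison suggests a question. *What is the smallest summary that still identifies the class, and how much larger must it be because of the shuffle?*

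For labeled data, the tradeoff between storage and the number of identifiable classes was found by Westover and O'Sullivan [7] and Tuncel [8]. At low rates it is governed by the strong data processing constant of the noise [10], here $\gamma^2$. Compression with an unlabeled graph as side information is studied in [9], at the scale of $n^2$ bits. A classifier needs only about $\log k$ bits per class, which can be far fewer than the $\log n!$ bits lost in the shuffle. We know of no earlier treatment of the problem at this scale.

The closest analytic work bounds the variance of a graph property by its total influence. This line runs from Bourgain and Kalai [12] through [13] to the recent proofs of the Friedgut–Kalai conjectures for graphs [14] and $r$-uniform hypergraphs [15]. The exponent $r/(r-1)$ of [15] reappears below for ordinary graphs. Those theorems concern one-bit invariants. We need an entropy inequality with a sharp constant for invariants with many bits.

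We determine the memory cost, for any number of seeds, everywhere outside a sequence of critical windows (Section 2). The upper bound stores codegrees of a few landmark vertices (Section 3.1). The lower bound rests on new log-Sobolev and data processing inequalities for graph invariants (Section 3.2). Proofs are in the Appendix.

**Notation:** Logarithms are natural unless marked, and $f\ll g$ means $f=o(g)$ as $n\to\infty$. A graph on $V=[n]$ is identified with its sign vector $Y\in\{\pm1\}^{\binom V2}$. For a set $S$ of pairs, $\chi_S=\prod_{e\in S}Y_e$. For a scalar- or vector-valued function $G=\sum_S\hat G(S)\chi_S$, put
$$\partial_eG=\sum_{S\ni e}\hat G(S)\chi_{S\setminus e},\qquad \nabla G=(\partial_eG)_e,\qquad \mathcal E(G)=\mathbb E|\nabla G|^2=\sum_S|S|\,|\hat G(S)|^2 .$$

## 2 Compressed summaries for classification

Let the backgrounds $B^{(1)},\dots,B^{(k)}$ be independent $\mathrm{ER}(n,1/2)$ graphs. The in-sample collection has $m_j$ independent $\mathrm{BF}(B^{(j)},p)$ graphs from class $j$. Its vertex labels and class labels are known, and $\min_jm_j\to\infty$.

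Let $J$ be uniform on $[k]$ and let $A\sim\mathrm{BF}(B^{(J)},p)$. The out-of-sample graph is $R=(P^*)^TAP^*$, where $P^*$ is uniform among the permutations fixing each of the *seeds* $1,\dots,s_0$. Thus $s_0=0$ is the fully shuffled problem and $s_0=n$ is the labeled one.

**Definition 2.** A *$b$-bit classifier* consists of a map from the in-sample collection to a string $\Theta\in\{0,1\}^b$, and a decision rule $\psi(\Theta,R)\in[k]$. Both maps are arbitrary. A sequence of classifiers is *consistent* if $\mathbb P(\psi(\Theta,R)=J)\to1$. The *memory cost* is $\kappa$ if:

- for every $\epsilon>0$ there is a consistent sequence with $b\le(1+\epsilon)\kappa\,k\log_2k$;
- every consistent sequence has $b\ge(1-o(1))\kappa\,k\log_2k$.

The cost depends on the quantity
$$\lambda=1+s_0+\frac{\log k}{\log n},$$
which measures how many vertices the classifier can afford to locate.

**Theorem 1.** *Let $k\to\infty$ with $\log k\ll n^2$.*

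*i. If $\log k\ll\lambda^2$, the memory cost is $\gamma^{-2}$.*

*ii. If $\lambda^{r-1}\ll\log k\ll\lambda^r$ for a fixed integer $r\ge3$, the memory cost is $\gamma^{-2r}$.*

*iii. If $\lambda^r\ll\log k$ for every fixed $r$, then every consistent sequence has $b\gg k\log k$. This includes the case $s_0=O(1)$, $k\le n^{O(1)}$.*

The theorem combines Propositions 1 and 2 below. Without seeds it reads as follows.

| Number of classes | Memory cost | Value at $p=0.1$ |
|---|---|---|
| $(\log n)^2\ll\log k\ll n^2$ | $\gamma^{-2}$ | 1.56 |
| $(\log n)^{3/2}\ll\log k\ll(\log n)^2$ | $\gamma^{-6}$ | 3.81 |
| $(\log n)^{4/3}\ll\log k\ll(\log n)^{3/2}$ | $\gamma^{-8}$ | 5.96 |
| $(\log n)^{5/4}\ll\log k\ll(\log n)^{4/3}$ | $\gamma^{-10}$ | 9.31 |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $1\ll k\le n^{O(1)}$ | $\infty$ | $\infty$ |

**Remark 1.** Label recovery can need far more memory than classification. Since $P^*$ is independent of $(R,J)$,
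$$I(P^*;\Theta,R,J)\le I(\Theta;A\mid J)\le\frac1k\sum_jI(\Theta;B^{(j)})\le\frac{b\log2}{k}.$$
By Fano's inequality, recovering $P^*$ without seeds takes at least $(1-o(1))\log_2n!$ bits per class.

## 3 The good and the bad of short summaries

### 3.1 The benefits of landmarks

Choose $s$ landmark vertices, including the seeds. The decision rule can try every position of the unseeded landmarks in $R$. If there are $o(\log k/\log n)$ of them, this multiplies the number of false candidates by only $k^{o(1)}$.

The edges among the landmarks give $\binom s2$ features of correlation $\gamma$. Efficient compression needs many more than $\log k$ features. When the edges are too few, we use the signed codegrees
$$x_I=\frac1{\sqrt{n-s}}\sum_{v>s}\ \prod_{u\in I}Y_{uv},\qquad I\in\binom{[s]}r. \tag{1}$$
There are $\binom sr$ of these, and their correlation is $\gamma^r$.

**Proposition 1.** *Let $\rho=\gamma$ in case i of Theorem 1, and $\rho=\gamma^r$ in case ii. For every $\epsilon>0$ there is a consistent sequence with $b\le(1+\epsilon)\rho^{-2}k\log_2k$.*

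The proof (Appendix 5.2) stores the index of a largest Gaussian score, a device used for correlation estimation in [17].

### 3.2 The cost of shuffling

Let $B\sim\mathrm{ER}(n,1/2)$. A possibly randomized statistic $W$ of $B$ is *invariant* if each function
$$h_w(B)=\sqrt{\mathbb P(W=w\mid B)}$$
is unchanged by the vertex permutations that fix the seeds. Write $h=(h_w)_w$. For every statistic, Gross's inequality [11] gives $I(W;B)\le2\mathcal E(h)$. Short invariant statistics satisfy a stronger bound (see Appendix 5.3).

**Theorem 2.** *Fix an integer $r\ge3$, and let $\ell=\ell_n$ satisfy*
$$(1+s_0+\ell/\log n)^{r-1}\ll\ell. \tag{2}$$
*Uniformly over invariant statistics $W$ with at most $e^\ell$ values,*
$$I(W;B)\le\frac2r\,\mathcal E(h)+o(\ell).$$

**Corollary 1.** *Under the same assumptions, if $A\sim\mathrm{BF}(B,p)$ is conditionally independent of $W$ given $B$, then*
$$I(W;A)\le\gamma^{2r}I(W;B)+o(\ell).$$

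**Proposition 2.** *Let $k\to\infty$. Every consistent sequence has $b\ge(1-o(1))\gamma^{-2}k\log_2k$. If $r\ge3$ and $\lambda^{r-1}\ll\log k$, it has $b\ge(1-o(1))\gamma^{-2r}k\log_2k$.*

The motivation for Theorem 2 comes from Janson's theorem [16] that signed counts of fixed connected graphs are asymptotically independent Gaussians. A pattern with $d$ edges has correlation $\gamma^d$. A connected pattern with fewer than $r$ edges touches at most $r-1$ landmarks, so by (2) such patterns are too few to carry $\ell$ nats efficiently. This also explains why $\gamma^{-4}$ is missing from the table: two edges reach no more landmarks than one edge does.

That limit theorem does not suffice here, because $W$ may choose its landmarks from the data and may use patterns of growing size. Our proof reads the landmarks from the Fourier expansion of $h$ and reveals the edges in stages. Each connected pattern then contributes only at the stage when it is completed.

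**Remark 2.** If (2) holds and $\ell\ll(1+s_0+\ell/\log n)^r$, the constants $2/r$ and $\gamma^{2r}$ are optimal. Smaller constants in this range would strengthen Proposition 2 and contradict Proposition 1.

## 4 Conclusion and discussion

Shuffling costs no extra memory, to first order, when $\log k\gg\log^2n$. Below that scale the cost passes through infinitely many phase transitions. For polynomially many classes it is unbounded, even with a fixed number of seeds.

We have not determined the cost inside the windows $\log k\asymp\lambda^r$, or its rate of divergence in case iii. We treat only uniformly random backgrounds, and we make no claim of computational efficiency. It would be interesting to know whether the same staircase governs how many class averages an index must return for matching.

## 5 Appendix

### 5.1 Standard facts used in the appendix

**(F1)** On the uniform cube, $\mathrm{Ent}(g^2)\le2\mathcal E(g)$, where $\mathrm{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$ [11]. Note that $I(W;B)=\sum_w\mathrm{Ent}(h_w^2)$.

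**(F2)** Consider independent variables, each uniform on $q$ values. If $g$ is a sum of functions that each depend on at most $d$ of them, then $\mathbb E|g|^4\le(9q)^d(\mathbb E|g|^2)^2$ [19, Theorem 10.21]. Minkowski's inequality extends this to vector-valued $g$.

**(F3)** If $W$ has at most $e^\ell$ values, changing the law of $(W,X)$ by $\tau$ in total variation changes $H(W\mid X)$ by at most $\tau\ell+\log2$. To see this, write the two laws as mixtures with a common component of weight $1-\tau$.

**(F4)** For finitely valued $(X,\Theta)$, there is a variable $Z$ independent of $X$ such that $\Theta$ is a function of $(X,Z)$ and $H(\Theta\mid Z)\le I(X;\Theta)+\log(1+I(X;\Theta))+4$ [20].

### 5.2 Proof of Proposition 1

In case i put $r=2$. Let $\eta\to0$ so slowly that $\log k\ll(\eta\lambda)^r$, and set
$$s=\min\{n,\ s_0+\lfloor\eta\log k/\log n\rfloor\},\qquad M=\binom sr.$$
Then $M\gg\log k$ and $n^{s-s_0}=k^{o(1)}$. The landmarks are $1,\dots,s$. In case i, the feature vector $x\in\mathbb R^M$ of a graph lists the signs of the pairs of landmarks. In case ii it is given by (1); there $\lambda^2\ll\log k\le\lambda\log n$, so $s\ll\log n$.

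Let $x_j$ be the feature vector of the edgewise majority vote of class $j$, after discarding one graph if $m_j$ is even. The votes are independent $\mathrm{ER}(n,1/2)$ graphs. Given $J$, the vote of class $J$ has edge correlation $\gamma-o(1)$ with $A$.

The variables $|x_J|^2$, $|x(A)|^2$ and $\langle x_J,x(A)\rangle$ have means $M$, $M$ and $(\rho-o(1))M$. Their variances are at most $M$ in case i and $2M+M^2/(n-s)$ in case ii. Hence the cosine of the angle between $x_J$ and $x(A)$ tends to $\rho$ in probability.

*The classifier.* Put $\ell=(1+\epsilon/2)\rho^{-2}\log k$, and draw a codebook of $\lceil e^\ell\rceil$ standard Gaussian vectors in $\mathbb R^M$. If $|x_j|^2<M/2$, store a symbol that excludes class $j$. Otherwise store the index of the codeword $\xi_j$ having the largest inner product with $x_j$. This uses $\ell/\log2+O(1)$ bits per class.

For each placement of the unseeded landmarks in $R$, the decision rule computes the feature vector and normalizes it to a unit vector $y$, with $y=0$ if it vanishes. It returns the class attaining the largest score $\langle\xi_j,y\rangle$.

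*The true class.* Given all the graphs, $\xi_j=t_jx_j/|x_j|+\zeta_j$. Here $t_j$ is a maximum of $\lceil e^\ell\rceil$ standard normals and $\zeta_j$ is standard Gaussian in $x_j^\perp$. The true class and placement therefore score
$$(\rho+o_{\mathbb P}(1))\sqrt{2\ell}=(1+o_{\mathbb P}(1))\sqrt{(2+\epsilon)\log k}.$$

*The false classes.* Fix $j\ne J$ and a placement, so that $y$ is independent of $x_j$. Gaussian tails and Hoeffding's inequality (Bernstein's in case ii, where $\ell M\ll n$) give
$$\mathbb P(|t_j|>4\sqrt\ell)+\mathbb P(|\langle x_j,y\rangle|>4\sqrt\ell)=O(e^{-4\ell}),$$
$$\mathbb P\Big(\langle\zeta_j,y\rangle>\sqrt{(2+\epsilon/2)\log k}\Big)\le k^{-1-\epsilon/4}.$$
Take a union bound over the $k^{1+o(1)}$ choices. With high probability, every false score is at most
$$\sqrt{(2+\epsilon/2)\log k}+16\ell\sqrt{2/M},$$
and the last term is $o(\sqrt{\log k})$. The error averaged over codebooks tends to zero, so some fixed codebook works. ∎

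### 5.3 Proof of Theorem 2

#### 5.3.1 A log-Sobolev inequality modulo a subspace

The first lemma allows us to ignore a low-dimensional part of the gradient. Its proof starts from a discrete form of Föllmer's entropy formula, used as in [18].

**Lemma 1.** *Let $G=(G_w)_w$ be vector-valued on $\{\pm1\}^N$, with $\mathbb E|G|^2=1$. Let $(W,Y)$ have law $2^{-N}|G_w(y)|^2$, and put $\mu_e=\mathbb E[Y_e\mid W,Y_{-e}]$. If $L\subset\mathbb R^N$ is a subspace of dimension at most $M$, then*
$$I(W;Y)\le2\mathcal E_L(G)+2\pi\sqrt{M\mathcal E(G)}+\sum_e\mathbb E\mu_e^4 .$$
*Here $\mathcal E_L(G)$ is the uniform average of $|\Pi_{L^\perp}\nabla G|^2$, with the orthogonal projection acting on the index $e$.*

*Proof.* Reveal the coordinates of $Y$ at independent uniform times in $[0,1]$. Let $\mathcal F_t$ be the observation at time $t$, and $O_t$ the set of unrevealed coordinates. Define the vectors
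$$a=\mathbb E[Y1_{O_t}\mid W,\mathcal F_t],\qquad \bar a=\mathbb E[Y1_{O_t}\mid\mathcal F_t].$$
A sign with mean $u$ has relative entropy $\phi(u)\in[u^2/2,\,u^2/2+u^4]$ from the uniform sign. By the chain rule and Jensen's inequality,
$$I(W;Y)=\int_0^1\frac{\mathbb E\sum_e(\phi(a_e)-\phi(\bar a_e))}{1-t}\,dt\le\int_0^1\frac{\mathbb E|a-\bar a|^2}{2(1-t)}\,dt+\sum_e\mathbb E\mu_e^4. \tag{3}$$

Let $\sigma_e=2\langle G_W,\partial_eG_W\rangle/|G_W|^2$, evaluated at $Y$. The functions $y_e|G_w|^2$ and $2\langle G_w,\partial_eG_w\rangle$ have the same average over $y_e$. Hence $a=\mathbb E[\sigma\mid W,\mathcal F_t]1_{O_t}$.

Write $a=(u+u')1_{O_t}$, where $u$ and $u'$ are the conditional expectations of $\Pi_L\sigma$ and $\Pi_{L^\perp}\sigma$. Jensen and Cauchy–Schwarz give
$$\mathbb E|u|^2\le4\mathcal E(G),\qquad\mathbb E|u'1_{O_t}|^2\le4(1-t)\mathcal E_L(G).$$

The $\mathcal F_t$-measurable vector $\frac{1-t}t\Pi_L(Y1_{O_t^c})$ estimates $\Pi_L(Y1_{O_t})$ with mean square error $\frac{1-t}t\dim L$. Indeed, given $Y$, the coordinate errors before projection are independent and centered, with variance $\frac{1-t}t$. It follows that $\mathbb E|\Pi_L(a-\bar a)|^2\le\frac{1-t}tM$.

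Now
$$\mathbb E|a-\bar a|^2=\mathbb E\langle a,a-\bar a\rangle=\mathbb E\langle u'1_{O_t},a-\bar a\rangle+\mathbb E\langle u,\Pi_L(a-\bar a)\rangle .$$
Bound the first inner product by half the sum of the squared norms, and the second by Cauchy–Schwarz. This yields
$$\mathbb E|a-\bar a|^2\le4(1-t)\mathcal E_L(G)+4\sqrt{M\mathcal E(G)(1-t)/t}.$$
Substitute in (3) and use $\int_0^1(t(1-t))^{-1/2}dt=\pi$. ∎

#### 5.3.2 Colors, roots and pieces

Condition (2) forces $1\ll\ell\ll\log^2n$. We may assume $\mathcal E(h)\le r\ell$, since $I(W;B)\le\ell$. Fix an integer $K\ge3$. Implicit constants may depend on $r$ and $K$, but not on $W$. Set
$$D=\lceil rK^2\ell\rceil,\qquad\Delta=\frac{\log n}{20\log(18(K+1))}.$$

Give the pairs independent uniform colors $c_e\in[K+1]$, and call $K+1$ the *top* color. For an edge set $S$, the set $U(S,c)$ of *roots* consists of the seeds and all vertices that meet at least $\Delta/(2K+2)$ top-colored edges of $S$. Call $(S,c)$ *good* if $|S|\le D$ and every non-root has degree at most $\Delta$ in $S$. A good pair has at most
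$$s:=s_0+4(K+1)D/\Delta$$
roots, and $(1+s)^{r-1}\ll\ell$ by (2).

Define
$$a_{w,U}(S)=\hat h_w(S)\,1\{(S,c)\text{ good},\ U(S,c)=U\},\qquad h_{w,U}=\sum_Sa_{w,U}(S)\chi_S.$$
The coefficient $a_{w,U}(S)$ depends only on the colors in $S$. Unless stated otherwise, expectations below are over uniform $(c,Y)$. Put $z_{w,U}=\mathbb Eh_{w,U}^2$ and $z=\sum_{w,U}z_{w,U}$.

The number $z$ is the probability that $(S,c)$ is good when $S$ has law $|\hat h(S)|^2$. Markov's inequality gives $\mathbb P(|S|>D)\le K^{-2}$. By Chernoff's bound, a vertex of degree above $\Delta$ fails to be a root with probability $n^{-\Omega(1)}$. So $z\ge1-2K^{-2}$ for large $n$.

Let $\mathbb P^*$ be the law of $(W,U,c,Y)$ with density $h_{w,U}^2/z$.

In the next three lemmas fix $w$ and $U$, and write $a=a_{w,U}$ and $V'=V\setminus U$. An edge is *inner* if both its endpoints are in $U$. The other edges of $S$ split into *pieces*, the classes of the equivalence relation generated by sharing a vertex of $V'$. Let $\mathbb E_v$ average over the signs of the edges at $v$.

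**Lemma 2.** *For $v\in V'$, let $G_v=\sum_SG_{v,S}$ be a vector-valued function of $(c,Y)$. Here $S$ ranges over sets of at most $D$ edges with degrees at most $\Delta$ on $V'$. Assume that:*

*i. $G_{v,S}$ depends only on the colors and signs in $S$;*

*ii. for each $v$, the terms $G_{v,S}$ are orthogonal in $L^2$;*

*iii. relabeling by a permutation $\pi$ of $V'$ carries $G_{v,S}$ to $G_{\pi v,\pi S}$, up to an isometry of the target space that depends only on $\pi$.*

*Then, for large $n$,*
$$\mathbb E\Big|\sum_v\big(|G_v|^2-\mathbb E_v|G_v|^2\big)\Big|+\mathbb E\max_v|G_v|^2\le n^{-1/5}\sum_v\mathbb E|G_v|^2 .$$

*Proof.* Partition $V'$ into groups of size between $\sqrt n$ and $2\sqrt n$. For $v$ in a group $Q$, let $G_v'$ be the sum of the terms whose set $S$ avoids $Q\setminus\{v\}$. Each $S$ touches at most $2D$ vertices, so ii and iii give
$$\mathbb E|G_v-G_v'|^2\le5Dn^{-1/2}\,\mathbb E|G_v|^2.$$
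Thus $Z_v=|G'_v|^2$ is within $O(\sqrt D\,n^{-1/4})\,\mathbb E|G_v|^2$ of $|G_v|^2$ in $L^1$.

Condition on the colors and signs of the edges disjoint from $Q$. Then $Z_v$ depends only on the edges from $v$ to $V\setminus Q$. By iii, the pairs $(Z_v,\mathbb E_vZ_v)$, $v\in Q$, are i.i.d. Let $\bar Z$ be the conditional mean of $Z_v$. By (F2), its conditional second moment is at most $(18(K+1))^\Delta\bar Z^2=n^{1/20}\bar Z^2$.

Therefore $|\sum_{v\in Q}(Z_v-\mathbb E_vZ_v)|$ and $\max_{v\in Q}Z_v$ each have conditional mean at most
$$n^{1/40}|Q|^{1/2}\bar Z\le n^{-9/40}|Q|\bar Z.$$
Take expectations and sum over the groups. ∎

#### 5.3.3 Removing the unfinished pieces

Fix a stage $j\in[K]$. Let $X_j$ list the signs of the non-inner edges of color at most $j$, with $X_0$ empty. A piece is *finished* if all its colors are at most $j$. Let $S^\circ$ be the union of the finished pieces of $S$. With orthonormal vectors $\mathbf e_T$ indexed by edge sets, define
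$$G=G_{w,U}=\sum_Sa(S)\,\chi_{S^\circ}\,\mathbf e_{S\setminus S^\circ}.$$
This is a function of $(c,X_j)$, and $\mathbb E|G|^2=z_{w,U}$. At stage $j$, the gradient $\nabla$ is taken only in the non-inner edges of color $j$.

**Lemma 3.** *Both*
$$\mathbb E\Big|\,\mathbb E[h_{w,U}^2\mid c,X_j]-|G|^2\Big|\qquad\text{and}\qquad\mathbb E\max_e|\partial_eG|^2$$
*are at most $2Dn^{-1/5}z_{w,U}$.*

*Proof.* For the second bound, apply Lemma 2 to $G_v=(\partial_eG)_{e\ni v}$.

For the first, explore each $S$ as follows. Initially, $T$ consists of the inner edges of $S$ and its edges of color above $j$. The *frontier* $\Phi$ is the set of unexplored vertices of $V'$ touched by $T$. While $\Phi\neq\emptyset$, choose a uniform vertex of $\Phi$, mark it explored, and add all its edges in $S$ to $T$. The process stops within $2D$ steps, with $T=S\setminus S^\circ$.

A *history* $\tau$ records the explored vertices in order and the current set $T_\tau$. Given $c$, it determines all earlier frontiers. So it has the same probability $p(\tau)$ for every $S$ from which it can arise. Put
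$$g_\tau=\sum_{S:\ \tau\text{ can arise from }S}a(S)\chi_{S\setminus T_\tau},\qquad f_i=\sum_\tau p(\tau)g_\tau^2,$$
where the second sum runs over histories of length $i$ and stopped histories of smaller length.

Parseval's identity gives $f_0=\mathbb E[h_{w,U}^2\mid c,X_j]$. A stopped history can arise from $S$ exactly when $S\setminus S^\circ=T_\tau$, and the probabilities of the stopped histories with a given $T_\tau$ sum to one. Hence $f_{2D}=|G|^2$.

For step $i$, take orthonormal vectors $\mathbf e_\tau$ and let
$$G_v=\sum_{\tau\text{ of length }i,\ v\in\Phi(\tau)}\sqrt{p(\tau)/|\Phi(\tau)|}\;g_\tau\,\mathbf e_\tau .$$
By Parseval's identity in the edges at $v$, the average $\mathbb E_vg_\tau^2$ is the sum of $g_{\tau'}^2$ over the extensions $\tau'$ of $\tau$ that explore $v$ next. Therefore
$$f_i-f_{i+1}=\sum_v\big(|G_v|^2-\mathbb E_v|G_v|^2\big).$$
Grouped by $S$, the terms of $G_v$ satisfy the hypotheses of Lemma 2; hypothesis iii follows from the invariance of $h_w$. Also $\sum_v\mathbb E|G_v|^2\le z_{w,U}$. Summing over the $2D$ steps proves the claim. ∎

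#### 5.3.4 Removing the small pieces

Let $e\in S^\circ$ have color $j$. Call $e$ *light* in $S$ if its piece has fewer than $r$ edges and all the other edges of that piece have color below $j$. Otherwise call it *heavy*. Let $N_j(S,c)$ be the number of heavy edges.

**Lemma 4.** *There is a subspace $L$ of dimension at most $M=O((1+s)^{r-1})$, determined by $(U,c,X_{j-1})$ and not depending on $w$, such that*
$$\mathbb E|\Pi_{L^\perp}\nabla G|^2\le\sum_S\mathbb E\big[a(S)^2N_j(S,c)\big]+n^{-1/3}z_{w,U}.$$

*Proof.* The *type* of a piece is its orbit under permutations of $V'$. A piece with fewer than $r$ edges has at most $r-1$ roots and at most $r$ other vertices. So there are $O((1+s)^{r-1})$ such types $H$. For each, define
$$v_H(e)=\sum_F\chi_{F\setminus e},$$
summed over the pieces $F\ni e$ of type $H$ whose other edges have color below $j$. Let $L$ be the span of the vectors $v_H$.

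Split the terms of $\nabla G$ into heavy and light ones. The squared $L^2$ norm of the heavy part is the sum in the statement, which is at most $Dz_{w,U}$. It therefore suffices to show that the light part is within squared $L^2$ distance $D^{O(1)}n^{-1}z_{w,U}$ of a function annihilated by $\Pi_{L^\perp}$.

A light term comes from $S=F\cup S'$, where $F$ is the piece of $e$ and $S'$ shares no vertex of $V'$ with $F$. Since $F$ has no top-colored edge, it does not affect the roots. By invariance, $a(F\cup S')=a_H(S')$ depends on $F$ only through its type $H$. The light part of $\partial_eG$ is thus
$$\sum_H\sum_F\sum_{S'}a_H(S')\,\chi_{F\setminus e}\,\chi_{S'^\circ}\,\mathbf e_{S'\setminus S'^\circ}, \tag{4}$$
with $F$ as in $v_H(e)$, and with $F$ and $S'$ sharing no vertex of $V'$. Without this last restriction, (4) would have the form $\sum_Hv_H(e)C_H$, which $\Pi_{L^\perp}$ annihilates. It remains to bound the sum over triples $(e,F,S')$ in which $F$ and $S'$ share exactly $i$ vertices of $V'$, for $1\le i\le r$.

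For fixed $c$, such a triple contributes $a_H(S')$ times the orthonormal basis function indexed by
$$\big(e,\ (F\setminus e)\triangle S'^\circ,\ S'\setminus S'^\circ\big).$$
Call a non-root vertex of $F$ *hidden* if it appears nowhere in this index. All edges of $F$ at a hidden vertex lie in $S'$. So that vertex is shared, and so are its non-root neighbors in $F$.

If all $i$ shared vertices were hidden, connectivity would make every non-root vertex of $F$ hidden. This is impossible, since $e$ has an endpoint in $V'$. So at most $i-1$ vertices are hidden. The index and $F$ together determine $S'$. Hence each index arises from at most $D^{O(1)}n^{i-1}$ triples.

Given $H$ and $S'$, let $n_i(H,S')$ count the pieces of type $H$ that share $i$ vertices of $V'$ with $S'$. Then $n_i=O((D/n)^i)\,n_0$. A piece that shares none avoids the top color with probability at least $2^{-r}$, independently of the colors of $S'$. Since each $S$ has at most $D$ pieces,
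$$\sum_{H,S'}n_0(H,S')\,\mathbb Ea_H(S')^2\le2^rDz_{w,U}.$$
By Cauchy–Schwarz, the sum over our triples has squared $L^2$ norm at most $D^{O(1)}n^{i-1}n^{-i}z_{w,U}$, as required. ∎

#### 5.3.5 Completing the proof

*Step 1: passing to $\mathbb P^*$.* Let $Y_{\le K}$ list the signs of the edges that are not top-colored. Applying (F1) in the top-colored coordinates gives
$$I(W;B)\le I(W;c,Y_{\le K})+\frac{2\mathcal E(h)}{K+1}.$$
The top-colored part of $S$ determines $U(S,c)$. So, for fixed $w$, the functions $h_{w,U}$ are conditionally orthogonal given $(c,Y_{\le K})$. Under $\mathbb P^*$, the density of $(W,c,Y_{\le K})$ is therefore the conditional expectation of $(\sum_Uh_{w,U})^2/z$.

Since $\sum_w\mathbb E(h_w-\sum_Uh_{w,U})^2=1-z$, this law is within $2/K$ of the original one in total variation. Write $I^*$ for information under $\mathbb P^*$. By (F3) and the chain rule,
$$I(W;B)\le\frac{(2r+4)\ell}K+2+I^*(W;U,c)+\sum_{j=1}^KI^*(W;X_j\mid U,c,X_{j-1})+s^2, \tag{5}$$
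where $s^2$ accounts for the inner edges.

*Step 2: the roots and colors.* By invariance, $U$ is uniform given $W$ and $|U|$. So $I^*(W;U)\le\log(1+s)$.

To sample $(W,U,c)$ from $\mathbb P^*$, draw $(W,S)$ with probability $\hat h_w(S)^2$, draw $c$, condition on goodness, and put $U=U(S,c)$. Condition further on $W$, $U$ and the orbit of $S$ under permutations $\pi$ of $V'$. Then $c$ has density $\mathbb E_\pi\varphi_{\pi S}$, where $\varphi_S\propto1\{U(S,c)=U\}$ is a density depending only on the colors in $S$.

Passing to marginals on $S\cap S'$ shows that $\mathbb E\varphi_S\varphi_{S'}\le(K+1)^{|S\cap S'|}$. So the conditional law of $c$ has relative entropy at most $\log\mathbb E_\pi(K+1)^{|S\cap\pi S|}$ from the uniform law.

If $S$ and $\pi S$ share $i$ vertices of $V'$, then $|S\cap\pi S|\le s^2+i\Delta$. This event has probability at most $(4D^2/|V'|)^i$, while $(K+1)^\Delta\le n^{1/20}$. Summing over $i$ gives
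$$I^*(W;U,c)=O(1+s^2)=o(\ell). \tag{6}$$

*Step 3: one stage.* Fix $j$. Let $\theta=n^{-1/20}$ and $\tilde G_{w,U}=(G_{w,U},\theta\nabla G_{w,U})$. The second component will control the last term in Lemma 1. It adds at most $\theta^2D^2=o(1)$ to the total mass and to the energies.

Let $\tilde{\mathbb P}$ be the law of $(W,U,c,X_j)$ with density proportional to $|\tilde G_{w,U}|^2$. By Lemma 3, it is within $O(Dn^{-1/10})$ of the corresponding marginal of $\mathbb P^*$. By (F3), passing to $\tilde{\mathbb P}$ changes the $j$th summand in (5) by $O(1)$.

Apply Lemma 1 under $\tilde{\mathbb P}$, conditionally on $(U,c,X_{j-1})$, with the subspace of Lemma 4. To bound its last term, fix $w,U,e$. Let $q$ be the average of $|\tilde G|^2$ over $Y_e$, and put $x=|\partial_eG|^2$ and $y=\theta^2|\partial_e\nabla G|^2$. Then
$$\mu_e^2\le\min\{1,\,4(x+y)/q\},\qquad q\ge\theta^2|\nabla G|^2/2.$$
Treating $x\le y$ and $x>y$ separately gives
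$$q\mu_e^4\le8y+\frac{128x^2}{\theta^2|\nabla G|^2}.$$
Sum over $e,w,U$ and take expectations. By Lemma 3, the last term of Lemma 1 averages to $O(\theta^2D^2+\theta^{-2}Dn^{-1/5})=o(1)$.

By Jensen's inequality, the middle term averages to $O(\sqrt{M\ell})=o(\ell)$. Lemma 4 bounds the first term, and we obtain
$$I^*(W;X_j\mid U,c,X_{j-1})\le\frac2z\sum_S|\hat h(S)|^2\,\mathbb EN_j(S,c)+o(\ell), \tag{7}$$
where pieces are taken relative to $U(S,c)$.

*Step 4: counting heavy edges.* Fix $S$ and condition on its top-colored edges. This fixes the roots and pieces, and leaves the other colors independent and uniform on $[K]$. A piece containing a top-colored edge is never finished. Consider any other piece, with $d$ edges.

If $d\ge r$, a heavy edge must carry the largest color in the piece. The expected number of such edges is
$$\frac dK\sum_{j=1}^K\Big(\frac jK\Big)^{d-1}\le1+\frac dK\le d\Big(\frac1r+\frac1K\Big).$$
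If $d<r$, a heavy edge must share its color with another edge of the piece. The expected number of such edges is at most $dr/K$. Hence
$$\sum_{j=1}^K\mathbb EN_j(S,c)\le\Big(\frac1r+\frac rK\Big)|S|.$$

Combine this with (5)–(7), $z\ge1-2K^{-2}$ and $\mathcal E(h)\le r\ell$. For an absolute constant $C$,
$$I(W;B)\le\frac2r\mathcal E(h)+\frac{Cr^2}K\ell+o(\ell).$$
All estimates are uniform in $W$, and $K$ is arbitrary. ∎

### 5.4 Proof of Corollary 1

Let $B_t\sim\mathrm{BF}(B,(1-e^{-t})/2)$, and put $f_w=\mathbb P(W=w\mid B_t=\cdot)$ and $I(t)=I(W;B_t)$. Noise commutes with relabeling, so $W$ is an invariant statistic of $B_t$.

Use the inequality $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$ and then Theorem 2. For $t>0$,
$$-I'(t)=\sum_{w,e}\mathbb E[\partial_ef_w\,\partial_e\log f_w]\ge4\sum_w\mathcal E(\sqrt{f_w})\ge2rI(t)-o(\ell),$$
uniformly in $t$. Hence $I(t)\le e^{-2rt}I(0)+o(\ell)$. Take $e^{-t}=\gamma$. ∎

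With (F1) in place of Theorem 2, the same argument gives the classical bound $I(W;A)\le\gamma^2I(W;B)$ for every $W$.

### 5.5 Proof of Proposition 2

We prove the second assertion. The first follows in the same way from the classical bound.

Let $[B^{(j)}]$ be the orbit of $B^{(j)}$ under the permutations fixing the seeds, and put $I_j=I(\Theta;[B^{(j)}])$. The backgrounds are independent, so $\sum_jI_j\le b\log2$. By (F4), there is $Z_j$ independent of $[B^{(j)}]$ such that $\Theta$ is a function of $([B^{(j)}],Z_j)$ and
$$H_j:=H(\Theta\mid Z_j)\le I_j+\log(1+I_j)+4. \tag{8}$$

Let $R_j$ be an out-of-sample graph of class $j$. Its conditional law given the training data and backgrounds depends only on $[B^{(j)}]$. We take it conditionally independent of $Z_j$ given that orbit.

Fix $\Lambda>1$. Let $W_j=\Theta$ if the observed value of $\Theta$ has conditional probability at least $k^{-\Lambda}$ given $Z_j$, and let $W_j=*$ otherwise. Markov's inequality gives
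$$\mathbb P(W_j=*)\le\frac{H_j}{\Lambda\log k}.$$
Given $Z_j$, the variable $W_j$ is an invariant statistic of an $\mathrm{ER}(n,1/2)$ graph with at most $k^\Lambda+1$ values. Condition (2) holds for $\ell=\log(k^\Lambda+1)$. Since $Z_j$ is independent of $R_j$, Corollary 1 gives
$$I(W_j;R_j)\le I(W_j;R_j\mid Z_j)\le\gamma^{2r}H_j+o(\log k). \tag{9}$$

Put $\alpha_j=\mathbb P(\psi(\Theta,R_j)=j)$ and $\beta_j=\mathbb P(\psi(\Theta,R_0)=j)$, where $R_0$ is an independent $\mathrm{ER}(n,1/2)$ graph. Then $\sum_j\beta_j=1$. Apply the Donsker–Varadhan inequality to the test function $(\log k)1\{W_j\ne*,\ \psi(W_j,R_j)=j\}$:
$$I(W_j;R_j)\ge\alpha_j\log k-H_j/\Lambda-\log(1+k\beta_j). \tag{10}$$

Average (9) and (10) over $j$. Consistency says that the average of the $\alpha_j$ tends to one. The last term of (10) has average at most $\log 2$. Therefore
$$\frac1k\sum_jH_j\ge\frac{(1-o(1))\log k}{\gamma^{2r}+1/\Lambda}.$$
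By (8) and concavity, the same asymptotic lower bound holds for $(b\log2)/k$. Letting $\Lambda\to\infty$ completes the proof. ∎
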